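\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[sort,compress]{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{A Threshold Proof for Online Convex Optimization with Long Term
Constraints and Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Convex Optimization (OCO) with long term constraints asks a learner to
keep both its regret and its accumulated constraint violation small.
Muthirayan, Yuan and Khargonekar gave an algorithm for this problem that uses
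gradient predictions. With prediction error $\Oh(T^{-a/2})$ and step size
$T^{-c}$, it has regret $\Oh(T^{\max\{1-a-c,c\}})$ and violation
$\Oh(T^{1/2-c/2})$. We give a short, self-contained proof of this theorem for
the same algorithm. Two uses of the three-point inequality bound the regret and
the total penalty paid. The violation is then split at a threshold: little of
it accumulates while the penalty weight is below the threshold, and the bound
on the penalty allows little afterwards. The proof needs no Lyapunov function
for the queues, no subgradients or Lipschitz constant of the constraints, and
no relation between the two parameters of the algorithm. It therefore also
shows that a larger penalty parameter gives $\Oh(1)$ violation with the same
regret bound.
\end{abstract}

\section{Introduction}

An online learner commits to each decision before it sees the cost of that
decision. Online Convex Optimization (OCO) measures such a learner by its
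regret against the best fixed decision \cite{zinkevich}. Two extensions of this
model meet in the present paper. With {\it long term constraints}
\cite{mahdavi}, individual decisions may be infeasible, provided that the total
violation grows slowly. With {\it predictable sequences} \cite{chiang,rakhlin},
the learner receives a guess of the next gradient, and good guesses should
lower its regret.

Muthirayan, Yuan and Khargonekar \cite{myk} combined the two. Their algorithm
records the past violation of each constraint in a virtual queue, and uses the
queue to weight a penalty on new violation. Their analysis follows the squared
norm of the queues from round to round, and rests on a cancellation that ties
the penalty parameter to the step size.

We show that this calculation can be omitted. Once a constraint has accumulated
a certain amount of violation, every further unit is expensive, and the usual
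regret argument already limits how much the algorithm spends.

\subsection{Contribution}

We prove the main theorem of \cite{myk} (Theorem~2 there) for the same
algorithm, with any number of time varying constraints, a general strongly
convex regularizer, and all values of $a$ and $c$ considered there. The proof
has two steps. The first is the known regret argument for optimistic mirror
descent with a composite term, which we give in full. {\it Our contribution is
the second step, a threshold argument that replaces the whole drift analysis.}
It works for every value of the penalty parameter. As a consequence, regret and
violation can both be brought below the rates $T^{1/2}$ and $T^{1/4}$ of
\cite{yi}, which is the question left open in \cite{myk}.

\subsection{Related Works}

The closest work is \cite{myk}, and we know of no other proof of its theorem.
Its drift analysis comes from Yi et al.\ \cite{yi}, who build on Yu and Neely
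\cite{yuneely}. Sinha and Vaze \cite{sinha} treat adversarial constraints by
combining a regret bound for penalized costs with a Lyapunov function.
Lekeufack and Jordan \cite{lekeufack} add predictions to that method, and
Abdullah et al.\ \cite{abdullah} treat predictions together with memory. These
works concern other algorithms. Like \cite{lekeufack}, we use the boundedness
of the constraints to absorb the one-round lag of the queue.

Optimistic mirror descent is due to Chiang et al.\ \cite{chiang} and Rakhlin
and Sridharan \cite{rakhlin}. Kamalaruban \cite{kamalaruban} and Zattoni
Scroccaro et al.\ \cite{scroccaro} analyze its composite form, in which a convex
term is left unlinearized. Lemma~\ref{lem:budget} below is an instance of that
analysis, and corresponds to the first half of \cite[Lemma~1]{myk}. We claim no
novelty for it. It bounds a weighted violation, and the weights can be
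arbitrarily small.

Guo et al.\ \cite{guo} and Wang et al.\ \cite{wang} avoid small weights by
building a positive floor into the queue update. They obtain $\Oh(1)$ violation
for fixed constraints, without predictions. Dividing by a lower bound on the
weight is an idea we take from them. The algorithm of \cite{myk} has no floor,
so our threshold exists only in the analysis. Splitting time at the last visit
below a level is itself a familiar device from queueing theory.

\subsection{Notations}

The Euclidean norm and inner product are $\norm{\cdot}$ and
$\ip{\cdot}{\cdot}$. The $j$th coordinate of $v$ is $v^j$. The positive part
$[v]_+$ and inequalities between vectors are taken coordinatewise. The
regularizer $\mathcal{R}$ is differentiable and $1$-strongly convex on the
decision set, so its Bregman divergence satisfies
\[
D(x,y)=\mathcal{R}(x)-\mathcal{R}(y)-\ip{\nabla\mathcal{R}(y)}{x-y}
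\ge\tfrac12\norm{x-y}^2 .
\]

\section{Problem Formulation}

In round $t=1,\dots,T$, the learner knows a constraint map
$g_t:\mathbb{R}^p\to\mathbb{R}^m$ and a prediction $h_t\in\mathbb{R}^p$. It
chooses $x_t\in\X\subseteq\mathbb{R}^p$, then observes $c_t$ and pays
$f_t(x_t)=\ip{c_t}{x_t}$. Fix any comparator $x^*\in\X$ with $g_t(x^*)\le0$ for
all $t$, for instance the best such point in hindsight. The regret and the
cumulative constraint violation are
\[
R_T=\sum_{t=1}^T\ip{c_t}{x_t-x^*},\qquad
C_T=\sum_{t=1}^T\sum_{j=1}^m[g_t^j(x_t)]_+ .
\]

\begin{assumption}\label{as:system}
(i) $\X$ is closed and convex. (ii) Every $g_t^j$ is convex. (iii) There are
constants $F,G>0$ such that $\norm{c_t}\le G$, $|f_t(x)-f_t(y)|\le F$ and
$g_t^j(x)\le F$ for all $t,j$ and all $x,y\in\X$.
\end{assumption}

These are the assumptions of \cite{myk} without the bound on the subgradients
of $g_t$. We write the boundedness of $f_t$ as in \cite{yi}, because this is
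the form that gives the inequality $-R_T\le FT$ used in \cite{myk}. If one
assumes $|f_t|\le F$ instead, replace $F$ by $2F$.

\section{Review: OCO Algorithm with Prediction}

Algorithm~\ref{alg:main} is \cite[Algorithm~2]{myk} with constant parameters
and with the updates grouped by round. The original starts from $x_1=z_1$, uses
no prediction in the first round, and does not specify $\hat q_0$. We set
$h_1=0$ and $\hat q_0=0$, which gives $x_1=z_1$. The end of Appendix~A covers
any other nonnegative $\hat q_0$.

\begin{algorithm}[t]
\caption{The algorithm of \cite{myk}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\mathcal{R}$, step size $\eta>0$, penalty parameter
$\gamma>0$
\STATE \textbf{Initialize}: $z_1=\argmin_{\X}\mathcal{R}$, $q_0=\hat q_0=0$,
$h_1=0$
\FOR{$t=1,\dots,T$}
\STATE Let $P_t(x)=\gamma\ip{\hat q_{t-1}}{[g_t(x)]_+}$ and play
\[
x_t=\argmin_{x\in\X}\ \eta\ip{h_t}{x}+\eta P_t(x)+D(x,z_t)
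\]
\STATE Receive $c_t$ and compute
\[
z_{t+1}=\argmin_{x\in\X}\ \eta\ip{c_t}{x}+\eta P_t(x)+D(x,z_t)
\]
\STATE $q_t=q_{t-1}+\gamma[g_t(x_t)]_+$
\STATE $\hat q_t=q_t+\gamma[g_{t+1}(z_{t+1})]_+$ \ (if $t<T$)
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both minimizations in round $t$ use the same penalty $P_t$. This penalty is
convex and nonnegative, and it vanishes at $x^*$. The queue $q_t^j$ is $\gamma$
times the violation of constraint $j$ so far, and $\hat q_t\ge q_t$. Our proof
uses nothing else about the queue updates.

For comparison, the proof in \cite{myk} splits the regret of each round into
five terms involving subgradients of $[g_t]_+$. It then expands
$\norm{q_t}^2-\norm{q_{t-1}}^2$, polarizes the product
$\ip{[g_t(z_t)]_+}{[g_t(x_t)]_+}$, and applies a Lipschitz bound to the
remainder. The remainder is cancelled against $D(x_t,z_t)$ by choosing
$\gamma^2G^2\eta=1$, and $C_T$ is recovered from the norm of $q_T$. None of
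these steps occurs in our proof of the theorem below.

\section{Regret and Violation with Prediction}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:system} hold, and let $c\in(0,1)$, $a\ge0$ and
$\eta=T^{-c}$. If $\norm{c_t-h_t}\le HT^{-a/2}$ for $2\le t\le T$, then for
every $\gamma>0$ Algorithm~\ref{alg:main} satisfies
\[
R_T\le\Oh\big(T^{\max\{1-a-c,c\}}\big),\qquad
C_T\le\Oh\big(1+\sqrt T/\gamma\big).
\]
In particular, $\gamma=1/(G\sqrt\eta)$ gives $C_T\le\Oh(T^{1/2-c/2})$.
\end{theorem}

{\bf Discussion}: The case $\gamma=1/(G\sqrt\eta)$ is
\cite[Theorem~2]{myk}. As in that paper, $m$, $F$, $G$, $H$ and a bound on the
initial divergence $D(x^*,z_1)$ are treated as constants. The violation bound
is printed there without the symbol $\Oh$, but it is derived with it.
Appendix~C shows that the constant factor cannot be dropped, and that the
exponent $1/2-c/2$ is exact for this choice of $\gamma$.

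The regret bound does not depend on $\gamma$. For $a\in(0,1)$, the choice
$c=(1-a)/2$ and $\gamma=\sqrt T$ therefore gives
\[
R_T\le\Oh\big(T^{(1-a)/2}\big),\qquad C_T\le\Oh(1),
\]
where the tuning of \cite{myk} gives violation $\Oh(T^{1/4+a/4})$. This answers
the open question of \cite{myk} within its model, in which $g_t$ is known in
advance and the minimizations are exact. A larger $\gamma$ may make them harder
to solve numerically, and we make no claim about running time.

\section{Main Results}

Theorem~\ref{thm:main} follows from bounds in terms of
\[
B=\frac{D(x^*,z_1)}{\eta}+\frac\eta2\sum_{t=1}^T\norm{c_t-h_t}^2 .
\]
The first step shows that $B$ covers the regret and all the penalties together.

\begin{lemma}\label{lem:budget}
Under Assumption~\ref{as:system}, for all $\eta,\gamma>0$,
\[
R_T+\sum_{t=1}^TP_t(x_t)+\frac1\eta\sum_{t=1}^TD(x_t,z_t)\le B .
\]
\end{lemma}

The proof is in Appendix~A. The second step turns the bound on the penalties
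into a bound on the violation.

\begin{theorem}\label{thm:explicit}
Under Assumption~\ref{as:system}, for all $\eta,\gamma>0$,
\[
R_T\le B,\qquad C_T\le mF+\frac2\gamma\sqrt{m(B+FT)} .
\]
\end{theorem}

The proof is in Appendix~B. Under the hypotheses of Theorem~\ref{thm:main}, and
since $\norm{c_1-h_1}\le G$, we have
\[
B\le D(x^*,z_1)\,T^c+\tfrac12G^2T^{-c}+\tfrac12H^2T^{1-a-c}.
\]
Hence $B=\Oh(T^{\max\{1-a-c,c\}})$ and $B+FT=\Oh(T)$, and
Theorem~\ref{thm:explicit} gives both bounds. When $\gamma=1/(G\sqrt\eta)$, we
have $\sqrt T/\gamma=GT^{1/2-c/2}$. This proves Theorem~\ref{thm:main}.

The intermediate result \cite[Theorem~3]{myk} has no additive term $mF$. Under
its additional hypotheses, the same threshold argument gives
\begin{equation}\label{eq:noadd}
C_T\le\frac4\gamma\sqrt{m(B+FT)} .
\end{equation}
This is the bound stated there, up to the factor $4\sqrt m$, and a factor of
order $\sqrt m$ is necessary. Both facts are proved in Appendix~C, which is not
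needed for Theorem~\ref{thm:main}.

\section{Conclusion}

The guarantees of \cite{myk} follow from two facts. The total penalty paid by
the algorithm is $\Oh(T)$, and the price of a unit of violation is at least
$\gamma^2$ times the violation already accumulated. A single threshold turns
these into the bound $\Oh(1+\sqrt T/\gamma)$. The trade-off between regret and
violation in \cite{myk} comes from tying $\gamma$ to $\eta$, and it disappears
when the two are chosen separately.

\section*{Appendix A: Proof of Lemma \ref{lem:budget}}

We use the three-point inequality \cite{chen}: if
$\phi:\mathbb{R}^p\to\mathbb{R}$ is convex and $y$ minimizes $\phi+D(\cdot,z)$
over $\X$, then for all $u\in\X$
\begin{equation}\label{eq:three}
\phi(y)+D(y,z)\le\phi(u)+D(u,z)-D(u,y).
\end{equation}
Indeed, the right side is convex in $u$, because $D(u,z)-D(u,y)$ is affine. At
$u=y$ it has the same directional derivatives as $\phi+D(\cdot,z)$, because
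$D(\cdot,y)$ has zero gradient there. So $y$ also minimizes the right side over
$\X$, which is \eqref{eq:three}.

Apply \eqref{eq:three} to $y=x_t$ with $u=z_{t+1}$, and then to $y=z_{t+1}$
with $u=x^*$. Since $P_t(x^*)=0$, this gives
\begin{align}
&\eta\ip{h_t}{x_t-z_{t+1}}+\eta P_t(x_t)+D(x_t,z_t)+D(z_{t+1},x_t)\nonumber\\
&\quad\le\eta P_t(z_{t+1})+D(z_{t+1},z_t)\nonumber\\
&\quad\le\eta\ip{c_t}{x^*-z_{t+1}}+D(x^*,z_t)-D(x^*,z_{t+1}).\label{eq:chain}
\end{align}
Rearranging,
\begin{align*}
&\eta\ip{c_t}{x_t-x^*}+\eta P_t(x_t)+D(x_t,z_t)\\
&\quad\le D(x^*,z_t)-D(x^*,z_{t+1})\\
&\qquad+\eta\ip{c_t-h_t}{x_t-z_{t+1}}-D(z_{t+1},x_t).
\end{align*}
The last line is at most $\frac{\eta^2}{2}\norm{c_t-h_t}^2$, because
$D(z_{t+1},x_t)\ge\frac12\norm{x_t-z_{t+1}}^2$. Sum over $t$ and divide by
$\eta$. \hfill$\blacksquare$

{\it Remark.} Suppose that $x_1=z_1$ but that $z_2$ is computed with some other
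$\hat q_0\ge0$. Then \eqref{eq:chain} still holds at $t=1$ with $P_1=0$. Its
first inequality holds for any $z_2\in\X$, and its second only discards a
nonnegative penalty at $z_2$. So all the proofs apply unchanged, with
$\hat q_0$ read as $0$.

\section*{Appendix B: Proof of Theorem \ref{thm:explicit}}

Put $v_t=[g_t(x_t)]_+$ and $W=B+FT$. Both sums in Lemma~\ref{lem:budget} are
nonnegative, so $R_T\le B$. Since $R_T\ge-FT$, the lemma also gives
\begin{equation}\label{eq:budget}
\gamma\sum_{j=1}^m\sum_{t=1}^T\hat q_{t-1}^jv_t^j=\sum_{t=1}^TP_t(x_t)\le W .
\end{equation}

Set the threshold $\lambda=\sqrt{W/m}$. For each $j$, let $\tau_j$ be the last
round $t\le T$ with $\hat q_{t-1}^j\le\lambda$. It exists because
$\hat q_0=0$. Every later round has $\hat q_{t-1}^j/\lambda>1$, so
\[
\gamma\sum_{t=1}^Tv_t^j\le q_{\tau_j}^j
+\frac\gamma\lambda\sum_{t>\tau_j}\hat q_{t-1}^jv_t^j .
\]
Summing over $j$ and using \eqref{eq:budget},
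\begin{equation}\label{eq:split}
\gamma C_T\le\sum_{j=1}^mq_{\tau_j}^j+\frac W\lambda .
\end{equation}
Finally,
$q_{\tau_j}^j\le\hat q_{\tau_j-1}^j+\gamma v_{\tau_j}^j\le\lambda+\gamma F$.
Therefore
$\gamma C_T\le\gamma mF+m\lambda+W/\lambda=\gamma mF+2\sqrt{mW}$.
\hfill$\blacksquare$

\section*{Appendix C: The Constants in the Violation Bound}

{\it Proof of \eqref{eq:noadd}.} Assume in addition, as in \cite{myk}, that
$\norm{g_t(x)-g_t(y)}\le G\norm{x-y}$ on $\X$ and that
$\gamma=1/(G\sqrt\eta)$. Only the last step of Appendix~B changes. Let
$\delta_t=q_t-\hat q_{t-1}$, so that
$q_{\tau_j}^j\le\lambda+\delta_{\tau_j}^j$. We have
\begin{align*}
\delta_1&=\gamma\big([g_1(z_1)]_+-[g_1(x^*)]_+\big),\\
\delta_t&=\gamma\big([g_t(x_t)]_+-[g_t(z_t)]_+\big)\qquad(t\ge2).
\end{align*}
The Lipschitz bound and Lemma~\ref{lem:budget} give
\[
\sum_{t=1}^T\norm{\delta_t}^2
\le\frac2\eta\Big(D(x^*,z_1)+\sum_{t=2}^TD(x_t,z_t)\Big)\le4W .
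\]
By the Cauchy--Schwarz inequality, $\sum_j\delta_{\tau_j}^j\le2\sqrt{mW}$. Then
\eqref{eq:split} gives $\gamma C_T\le4\sqrt{mW}$. \hfill$\blacksquare$

{\it A matching example.} Take $\X=[0,1]$, $\mathcal{R}(x)=x^2/2$,
$\eta=T^{-c}$ and $\gamma=T^{c/2}$. Let $c_t=1$ for all $t$, let $h_t=1$ for
$t\ge2$, and let
\[
g_t^j(x)=\epsilon(1-x),\qquad\epsilon=\frac1{\gamma\sqrt{mT}},
\]
for all $t$ and $j$. All the assumptions above hold with $F=G=1$ and $x^*=1$.

We claim that all iterates equal $0$. This is clear for $z_1$, $x_1$ and $z_2$.
If $t\ge2$ and $x_1=\dots=x_{t-1}=z_t=0$, then
$\hat q_{t-1}^j=\gamma t\epsilon$. So $P_t$ has slope
$-m\gamma^2t\epsilon^2=-t/T\ge-1$ on $\X$. Both objectives of round $t$ are then
increasing, and $x_t=z_{t+1}=0$. Consequently
\[
C_T=mT\epsilon=\frac{\sqrt{mT}}{\gamma}=\sqrt m\,T^{1/2-c/2}.
\]
Here $B=(T^c+T^{-c})/2\le T$, so $C_T\ge\gamma^{-1}\sqrt{m(B+FT)/2}$. Thus
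\eqref{eq:noadd} is sharp up to an absolute constant, and the violation bounds
in \cite[Theorems~2 and~3]{myk} must be read with a factor of order $\sqrt m$.

\end{document}
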